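\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Zl}{\underline{Z}}
\newcommand{\Zu}{\overline{Z}}

\begin{document}

\title{A Jury Theorem for the Shapley-Shubik Index for Interval Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalai proved that neutral monotone yes-no voting rules obey Condorcet's jury theorem exactly if the largest Shapley-Shubik power tends to zero. We extend this to votes from a continuum, using the roll call index $\Psi$ for interval simple games. For every such game, with independent uniform votes, one fixed outcome remains attainable up to an expected error of $3(\max_i\Psi_i)^{t/256}$ while a random share $t$ of the voters is still to be called. This bound depends neither on the number of voters nor on the number of approval levels, and its exponent is optimal up to a constant factor. For neutral games with a binary outcome, vanishing power is equivalent to a jury theorem in which a small share of the voters is informed and the others vote at random. Among the signal distributions that allow errors, we determine those to which this guarantee extends. Finally, we attach an index to every smooth, strictly ordered family of signal densities. Its vanishing forces a law of large numbers for all interval simple games if and only if the tail likelihood ratios diverge at both ends of the scale.

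\vskip 3mm
\noindent{\it Math. Subj. Class. (2020)}: 91A12, 91B12, 60C05.

\noindent{\it JEL Class.}: C71, D71, D72.
\end{abstract}

\section{Introduction}

Suppose that a committee votes on a proposal that is either good or bad, and that each member, independently of the others, is slightly more likely to be right than wrong. By Condorcet's jury theorem, a large committee that uses majority rule is almost certainly right. A dictatorship does not improve with its size. Kalai \cite{kalai} found the exact dividing line: a sequence of monotone rules that treat both outcomes alike satisfies the jury theorem if and only if the largest Shapley-Shubik index \cite{ss} tends to zero. Kalai and Lifshitz \cite{kl} determined the optimal rate. These results give the index a meaning that does not rest on any axioms.

Many committees use grades or real numbers instead of yes-no votes. The corresponding models are $(j,k)$ simple games \cite{fz} and interval simple games. A Shapley-Shubik index was defined for them by means of a roll call \cite{freixas,kurz}. Kurz, Moyouwou, and Touyem \cite{kmt} axiomatized the resulting index $\Psi$ for approximable interval simple games and made two critical observations. First, many other indices also satisfy the classical axioms. Second, $\Psi$ essentially depends only on profiles in which somebody votes $0$ or $1$. They asked for an interpretation of this boundary dependence. So one would like to know what $\Psi$ says about the decisions of a committee.

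Here we show that $\Psi$ takes over the role of the Shapley-Shubik index in Kalai's theorem. Call the voters in random order, stop when a share $t$ is left, and let $[\ell_t,u_t]$ be the interval between the smallest and the largest outcome that is still possible. Theorem~\ref{thm_main} states that for every interval simple game and every $t$ there is a number $c$ with
\[
 \E\operatorname{dist}\big(c,[\ell_t,u_t]\big)\le 3\,\big(\max\nolimits_i\Psi_i\big)^{t/256},
\]
where the votes are independent and uniform. For neutral games with a binary outcome this gives the equivalence of three properties: power vanishes, the roll call stays undecided until its very end, and an arbitrarily small share of informed voters leads to the right decision (Theorem~\ref{thm_jury}). All bounds hold for $(j,k)$ simple games with the same constants.

We then turn to the boundary dependence. Among the signal distributions that allow errors, Theorem~\ref{thm_boundary} identifies those for which vanishing $\Psi$ guarantees the right decision. All of them have an atom at the end of the scale. For a smooth, strictly ordered family of signal densities we define another index, which ignores the boundary. Theorem~\ref{thm_signals} gives a necessary and sufficient condition on the family for the vanishing of that index to imply a law of large numbers in all interval simple games.

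The passage to a continuum changes the problem. Consider the rule that accepts as soon as one of $n$ votes exceeds $1-1/n$. All voters have power $1/n$, but the outcome is driven by a few rare votes, and lowering a fixed share of the votes to $0$ changes the probability of acceptance only moderately. Hence the approximate zero-one law \cite{russo} behind Kalai's theorem fails. The jury theorem of Kalai and Mossel \cite{km} for larger alphabets has constants that depend on the number of alternatives.

There is further related work. For a binary outcome, $\Psi$ is the Shapley value of the coalitional influence of Ben-Or and Linial \cite{bl}. Friedgut's conjecture \cite{friedgut04} that some coalition of size $o(n)$ can force one of the two outcomes was proved by Chattopadhyay and Gurumukhani \cite{cg}. The shorter proof in \cite{friedgut26} uses a random coalition together with a few specially chosen voters. Theorem~\ref{thm_jury} says exactly when the random coalition alone suffices. For yes-no votes, undecided counts were studied in \cite{moo,eww} under the assumption of small Banzhaf power. Sharp thresholds for certain location families, including the Gaussian one, appear in \cite{kms}. Conditions on tail likelihood ratios are known for the special case of order statistics \cite{milgrom,dos}. From \cite{kl} we take the use of one-sided noise, and from \cite{bkkkl,friedgut04,friedgut26} the expansion of votes into binary digits and the clipping at the endpoints. The step that links these tools to $\Psi$ is a property of the roll call distributions, see Lemma~\ref{lemma_median}.

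The paper is organized in the following way. Section~\ref{sec_prelim} fixes the notation. In Section~\ref{sec_main} we prove the main inequality. The jury theorem and the boundary dependence are treated in Section~\ref{sec_jury}, and indices for signal densities in Section~\ref{sec_signals}. Section~\ref{sec_conclusion} lists open problems. The appendix contains examples showing that our rates are optimal.

\section{Preliminaries}
\label{sec_prelim}

Let $N=\{1,\dots,n\}$ be the set of voters. For $S\subseteq N$, the restrictions of a profile $x$ to $S$ and to $N\backslash S$ are denoted by $x_S$ and $x_{-S}$. We write $y^+=\max\{y,0\}$. In a sequence of games the number of voters may vary, and we suppress the sequence index.

\subsection{Committee decisions}

An \emph{interval simple game} is a monotone, i.e., coordinatewise nondecreasing, map $v\colon[0,1]^n\to[0,1]$ with $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$.\footnote{A monotone function is measurable for the completion of every product measure. We only evaluate games at random profiles with independent coordinates, so that all expectations exist.} It is \emph{binary} if its only values are $0$ and $1$. A \emph{$(j,k)$ simple game} is a monotone map $\{0,\dots,j-1\}^n\to\{0,\dots,k-1\}$ that attains $0$ and $k-1$. We regard it as an interval simple game by reading $x_i$ as the level $\min\{\lfloor jx_i\rfloor,j-1\}$ and dividing the output by $k-1$. \emph{Simple games} are the case $j=k=2$.

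Let $\lambda$ be the uniform distribution on $[0,1]$ and $\delta_0,\delta_1$ the point masses at the endpoints. For $t\in[0,1]$ we set
\[
 \lambda_t=(1-t)\lambda+t\delta_1\quad\text{and}\quad\lambda_{-t}=(1-t)\lambda+t\delta_0 .
\]
For $s\in[-1,1]$, $\E_s$ denotes the expectation for independent votes with distribution $\lambda_s$. A game is \emph{neutral} if $v(\mathbf 1-x)=1-v(x)$ holds $\lambda_s^n$-almost everywhere for every $s$.

\subsection{Power indices}

The index of \cite{kurz,kmt} is
\[
 \Psi_i(v)=\sum_{i\in S\subseteq N}\frac{(|S|-1)!\,(n-|S|)!}{n!}\big[C(v,S)-C(v,S\backslash\{i\})\big],
\]
where $C(v,S)=\E_0[v(\mathbf 1_S,x_{-S})-v(\mathbf 0_S,x_{-S})]$. It is nonnegative, anonymous, and sums to one. On simple games and $(j,k)$ simple games it is the respective Shapley-Shubik index \cite{kmt}. The Banzhaf index is $\beta_i(v)=C(v,\{i\})$. We write $\Psi_{\max}$ and $\beta_{\max}$ for the maxima over all voters.

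Let $X$ be a profile of independent votes with distribution $\mu$. By $X[S]$ we denote the profile in which the coordinates in $S$ are replaced by those of an independent copy of $X$. We set $\Inf_i^\mu(v)=\E\big(v(X)-v(X[\{i\}])\big)^+$. Clearly $\Inf_i^\lambda\le\beta_i$. Replacing one coordinate at a time gives
\begin{equation}\label{eq_resample}
 \E\big(v(X)-v(X[S])\big)^+\le\sum_{i\in S}\Inf_i^\mu(v).
\end{equation}

\subsection{The roll call model}

Each voter $i$ has a vote $x_i$ and a time $\tau_i$, all independent and uniform on $[0,1]$. A clock runs down from $1$ to $0$, and voter $i$ is called when it shows $\tau_i$. At time $t$ the voters in $S_t=\{i:\tau_i<t\}$ are left, and the extreme possible outcomes are
\[
 \ell_t=v(\mathbf 0_{S_t},x_{-S_t})\quad\text{and}\quad u_t=v(\mathbf 1_{S_t},x_{-S_t}).
\]
The two profiles have distributions $\lambda_{-t}^n$ and $\lambda_t^n$. Let $\Psi_i^-$ be the expected rise of $\ell$ and $\Psi_i^+$ the expected fall of $u$ when $i$ is called. Then $\Psi_i=\Psi_i^-+\Psi_i^+$ by \cite[Definition 1 and Proposition 6]{kmt}. We call
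\[
 \kappa(v)=\max_{i\in N}\,\min\{\Psi_i^-(v),\Psi_i^+(v)\}\le\Psi_{\max}(v)
\]
the largest \emph{two-sided power}.

With an independent uniform variable $\xi_i$, let
\[
 \psi_i(s)=\begin{cases}
 \E_s[v(1_i,x_{-i})-v(\xi_i,x_{-i})]&\text{if }s\ge0,\\
 \E_s[v(\xi_i,x_{-i})-v(0_i,x_{-i})]&\text{if }s<0.
 \end{cases}
\]
Conditioning on $\tau_i$ and differentiating the product measure, respectively, we obtain
\begin{equation}\label{eq_integral}
 \Psi_i^\pm=\int_0^1\psi_i(\pm t)\dd t\quad\text{and}\quad\sum_{i\in N}\int_s^{s'}\psi_i(y)\dd y=\E_{s'}v-\E_sv .
\end{equation}
For $s\ge0$ we have $\Inf_i^{\lambda_s}\le\E_s[v(1_i,x_{-i})-v(x)]=(1-s)\psi_i(s)$. The case $s<0$ is symmetric, so that
\begin{equation}\label{eq_inf_psi}
 \Inf_i^{\lambda_s}(v)\le\psi_i(s)\le1 .
\end{equation}
These formulas hold for all monotone maps $[0,1]^n\to[0,1]$.

\begin{definition}
The \emph{gap} of $v$ at time $t$ is $\Delta_t(v)=\E(\ell_t-u_t')^+$, where $u_t'$ belongs to a second, independent roll call.
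\end{definition}

The gap measures how far two roll calls are already committed to incompatible outcomes. It is nonincreasing in $t$. With $L(h)=\Pb(\ell_t>h)$ and $U(h)=\Pb(u_t\le h)$ we have $\Delta_t=\int_0^1LU$. Since $L$ is nonincreasing and $U$ is nondecreasing, there is a $c\in[0,1]$ with $U\le L$ below $c$ and $L\le U$ above $c$. For this $c$,
\begin{equation}\label{eq_dist}
 \E\operatorname{dist}\big(c,[\ell_t,u_t]\big)=\int_0^cU+\int_c^1L=\int_0^1\min\{L,U\}\le\sqrt{\Delta_t(v)} .
\end{equation}

\section{Power and the course of the roll call}
\label{sec_main}

We first couple the two profiles behind $\ell_t$ and $u_t$ such that one lies below the other, while, apart from the votes of a few voters, the upper profile says almost nothing about the lower outcome. Then we show that a large gap makes these few voters powerful. We do not optimize constants.

\subsection{Decoupling the lower and the upper outcome}

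Let $K$ be countable and equip $\{0,1\}^K$ with the uniform measure. The functions $\chi_S(a)=\prod_{k\in S}(2a_k-1)$, for finite $S\subseteq K$, form an orthonormal basis. We denote the coefficients of $F$ by $\widehat F(S)$ and define $T_\rho\chi_S=\rho^{|S|}\chi_S$. Bonami's inequality states that $\|T_\rho F\|_2\le\|F\|_{1+\rho^2}$ for $0\le\rho\le1$, see \cite{odonnell}. It passes from finite to countable $K$ by martingale convergence.

The next lemma is a version of the theorem of Benjamini, Kalai, and Schramm \cite{bks} in the quantitative form of \cite{kk}. Since we need it for real-valued functions and uniformly in $r$, we include a semigroup proof, cf.\ \cite{bouyrie}.

\begin{lemma}\label{lemma_noise}
Let $F\colon\{0,1\}^K\to[0,1]$ be measurable, let $I_k$ be the expected absolute change of $F$ when bit $k$ is flipped, and let $W=\sum_kI_k^2$. For $0<r<1$ we have
\[
 P(r):=\sum_{S\ne\emptyset}r^{|S|}\widehat F(S)^2\le W^{(1-r)/4}.
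\]
\end{lemma}
\begin{proof}
We have $P(r)\le\Var F\le\frac14$, and $F$ is almost surely constant if $W=0$. So assume $0<W<1$. The functions $D_k=\sum_{S\ni k}\widehat F(S)\chi_{S\backslash\{k\}}$ satisfy $\|D_k\|_1\le I_k$ and $P'(s)=\sum_k\|T_{\sqrt s}D_k\|_2^2$. For $0<s<1$ put $\rho=s^{1/4}$ and $\gamma=\frac{1-\sqrt s}{1+\sqrt s}\ge\frac{1-s}4$. Bonami's and H\"older's inequalities give
\[
 \|T_{\sqrt s}D_k\|_2\le\|T_\rho D_k\|_{1+\sqrt s}\le I_k^{\gamma}\,\|T_\rho D_k\|_2^{1-\gamma}.
\]
Squaring, summing, and applying H\"older's inequality again yields $P'(s)\le W^\gamma P'(\sqrt s)^{1-\gamma}$. From $dy^{d-1}\le1/(1-y)$, for integers $d\ge1$ and $0<y<1$, we get $P'(\sqrt s)\le\frac1{4(1-\sqrt s)}\le\frac1{1-s}$. With $z=\frac{1-r}4\ln\frac1W$ it follows that
\[
 P(r)\le\int_0^r\frac{W^{(1-s)/4}}{1-s}\dd s\le\int_z^\infty\frac{e^{-y}}y\dd y\le\frac{e^{-z}}z .
\]
This proves the claim for $z\ge1$. For $z<1$ we have $P(r)\le\frac14\le e^{-z}$.
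\end{proof}

\begin{lemma}\label{lemma_decouple}
Let $v\colon[0,1]^n\to[0,1]$ be monotone, $0<t\le1$, and $m\ge1$ an integer. There are $p\in[t/2,t)$, a set $J\subseteq N$ with $|J|\le m$, and independent pairs $X_i\le Y_i$ with distributions $\lambda_{-p}$ and $\lambda_p$ such that the following holds. Let $V\in[0,1]$ be a function of $Y_{-J}$ and of random variables independent of $(X,Y)$, and let $V'$ be a copy of $V$ independent of $X$. Then
\[
 \E\big(v(X)-V'\big)^+\le\E\big(v(X)-V\big)^++4m^{-t/64}.
\]
\end{lemma}
\begin{proof}
By (\ref{eq_integral}) there is a $p\in[t/2,t)$ with $\sum_i\psi_i(-p)\le2/t$. Let $J$ consist of the $\min\{m,n\}$ voters with the largest $\psi_i(-p)$. All other voters have $\psi_i(-p)\le2/(tm)$, so that
\begin{equation}\label{eq_small}
 \sum_{i\notin J}\psi_i(-p)^{3/2}\le(2/t)^{3/2}m^{-1/2}.
\end{equation}

For $i\in N$ and $k\ge1$ take independent bits $a_{ik}$ and $e_{ik}$ with means $\frac12$ and $p$, and set $b_{ik}=\max\{a_{ik},e_{ik}\}$. Let $\xi_i$, $d_i$, and $\eta_i$ be the numbers in $[0,1]$ with binary digits $a_{ik}$, $e_{ik}$, and $b_{ik}$, respectively. Then $\xi_i$ is uniform and $\xi_i\le\eta_i\le\xi_i+d_i$. The distribution function $H$ of $\eta_i$ is continuous, so that $H(\eta_i)$ is uniform. Moreover, $H(z)\ge\Pb(\xi_i\le z-d_i)\ge z-\E d_i=z-p$ for $z\in[0,1]$. Therefore
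\[
 X_i=\max\Big\{0,\frac{\xi_i-p}{1-p}\Big\}\quad\text{and}\quad Y_i=\min\Big\{1,\frac{H(\eta_i)}{1-p}\Big\}
\]
have the required distributions and satisfy $X_i\le Y_i$.

For $c\in[0,1]$ regard $F_c=\E[(v(X)-c)^+\mid X_{-J}]$ as a function of the digits $a_{ik}$ with $i\notin J$. If all other voters are fixed, it is a nondecreasing function $g$ of $\xi_i$ with values in $[0,1]$. The expected effect of flipping the $k$th digit is at most
\[
 2\int_0^{1-2^{-k}}\big(g(y+2^{-k})-g(y)\big)\dd y\le2^{1-k},
\]
and by the triangle inequality it is also at most $2\E[g(\xi_i)-g(0)]$. Averaging over the other voters gives $I_{ik}\le\min\{2^{1-k},2\psi_i(-p)\}$. By (\ref{eq_small}),
\[
 \sum_{i\notin J}\sum_{k\ge1}I_{ik}^2\le\sum_{i\notin J}\big(2\psi_i(-p)\big)^{3/2}\sum_{k\ge1}2^{(1-k)/2}\le W_0:=10\,(2/t)^{3/2}m^{-1/2}.
\]
The variables $\E[2a_{ik}-1\mid b_{ik}]$ are independent with mean zero and second moment $r=\frac{1-p}{1+p}$. Hence $\Var\E[F_c\mid b]=\sum_{S\ne\emptyset}r^{|S|}\widehat{F_c}(S)^2$. Since $Y_{-J}$ is a function of $b$ and $1-r\ge t/2$, Lemma~\ref{lemma_noise} gives
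\begin{equation}\label{eq_var}
 \Var\E\big[(v(X)-c)^+\mid Y_{-J}\big]\le\sigma^2,\quad\text{where }\sigma=W_0^{t/16}.
\end{equation}
(For $W_0\ge1$ this is trivial.) From $(2/t)^t\le e^{2/e}$ we get $3\sqrt\sigma\le4m^{-t/64}$. In particular, we may assume $\sigma<1$.

Let $q=\lceil\sigma^{-1/2}\rceil$ and round $V$ and $V'$ up to multiples $\bar V$ and $\bar V'$ of $1/q$. By (\ref{eq_var}), the covariance of $(v(X)-c)^+$ and the indicator of $\bar V=c$ is at most $\sigma$ in absolute value. It vanishes for $c=1$. Summing over $c\in\{0,\frac1q,\dots,1\}$ we obtain
\[
 \E\big(v(X)-V'\big)^+\le\frac1q+\E\big(v(X)-\bar V'\big)^+\le\frac1q+q\sigma+\E\big(v(X)-\bar V\big)^+ .
\]
It remains to note that $\bar V\ge V$ and $1/q+q\sigma\le3\sqrt\sigma$.
\end{proof}

\subsection{A bound for the gap}

The set $J$ was chosen at a single time $p$, whereas $\Psi$ is an integral over all times. The next lemma shows that every monotone coupling at time $p$ passes through all later stages of the roll call. So the same set $J$ serves for all of them.

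\begin{lemma}\label{lemma_median}
Let $X\le Y$ have distributions $\lambda_{-p}$ and $\lambda_p$, and let $M\in[0,1]$ be independent of $(X,Y)$ with distribution $\mu$. Then the median of $X$, $M$, and $Y$ has distribution $(1-p)\lambda+p\mu$.
\end{lemma}
\begin{proof}
Let $0\le z<1$. The median exceeds $z$ if either $X>z$, or $X\le z<Y$ and $M>z$. We have $\Pb(X>z)=(1-p)(1-z)$ and $\Pb(X\le z<Y)=\Pb(Y>z)-\Pb(X>z)=p$.
\end{proof}

\begin{proposition}\label{prop_key}
For every interval simple game $v$, every $0<t\le1$, and every integer $m\ge1$ there is a set $J$ of at most $m$ voters such that, for all $0\le s\le t/2$,
\[
 \Delta_t(v)\le\sum_{i\in J}\min\big\{\Inf_i^{\lambda_{-s}}(v),\Inf_i^{\lambda_s}(v)\big\}+4m^{-t/64}.
\]
\end{proposition}
\begin{proof}
Take $p$, $J$, $X$, and $Y$ from Lemma~\ref{lemma_decouple}. Independently of these and of each other, choose pairs $M_i^-\le M_i^+$ with distributions $\lambda_{-s/p}$ and $\lambda_{s/p}$. Let $Z_i^\pm$ be the median of $X_i$, $M_i^\pm$, and $Y_i$. Then $X\le Z^-\le Z^+\le Y$, and $Z^\pm$ has distribution $\lambda_{\pm s}^n$ by Lemma~\ref{lemma_median}.

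Let $A$ be the set of those $i\in J$ for which the minimum is attained at $-s$. We use one independent copy of the whole construction for all replacements of coordinates. Monotonicity gives
\[
 v(X)\le v(Z^-),\qquad v(Z^-[A])\le v(Z^+[A]),\qquad v(Z^+[J])\le v(Y[J])=:V,
\]
and hence
\[
 \big(v(X)-V\big)^+\le\big(v(Z^-)-v(Z^-[A])\big)^++\big(v(Z^+[A])-v(Z^+[J])\big)^+ .
\]
By (\ref{eq_resample}), the right-hand side has expectation at most $\sum_{i\in A}\Inf_i^{\lambda_{-s}}+\sum_{i\in J\backslash A}\Inf_i^{\lambda_s}$. Now apply Lemma~\ref{lemma_decouple} to $V$ and note that $\E(v(X)-V')^+=\Delta_p(v)\ge\Delta_t(v)$.
\end{proof}

\begin{theorem}\label{thm_main}
For every interval simple game $v$ and every $0<t\le1$ we have
\begin{equation}\label{eq_main}
 \Delta_t(v)\le5\,\kappa(v)^{t/128}\le5\,\Psi_{\max}(v)^{t/128}.
\end{equation}
In particular, $\E\operatorname{dist}(c,[\ell_t,u_t])\le3\,\Psi_{\max}(v)^{t/256}$ for some $c\in[0,1]$. Moreover, for every $1\le m\le n$ the $m$ most powerful voters have a total power of at least $t\big(\Delta_t(v)-4m^{-t/64}\big)$.
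\end{theorem}
\begin{proof}
We integrate Proposition~\ref{prop_key} over $s\in[0,t/2]$. By (\ref{eq_integral}) and (\ref{eq_inf_psi}),
\[
 t\big(\Delta_t-4m^{-t/64}\big)\le2\sum_{i\in J}\min\{\Psi_i^-,\Psi_i^+\}\le\sum_{i\in J}\Psi_i .
\]
This proves the last statement and shows that, for all $m\ge1$,
\begin{equation}\label{eq_m}
 \Delta_t\le2m\kappa/t+4m^{-t/64}.
\end{equation}
If $\kappa=0$, let $m\to\infty$. Otherwise $m=\lceil\kappa^{-1/2}\rceil$ gives $\Delta_t\le4\kappa^{1/2}/t+4\kappa^{t/128}$. We may assume $\kappa^{t/128}<\frac15$. Then $1/t\le\ln(1/\kappa)/128\le\kappa^{-1/4}/32$, so that $4\kappa^{1/2}/t\le\kappa^{1/4}\le\kappa^{t/128}$. This proves (\ref{eq_main}), and the statement on $c$ follows from (\ref{eq_dist}).
\end{proof}

Theorem~\ref{thm_main} contains the bound of \cite[Theorem 1.2]{kl}. Given a simple game and $0<p<q<1$, put $t=q-p$ and read $x_i$ as ``yes'' if $x_i>1-p/(1-t)$. Then $\Psi$ is the Shapley-Shubik index \cite[Proposition 8]{kmt}, and the probabilities of ``yes'' under $\lambda_{-t}$ and $\lambda_t$ are $p$ and $q$. More generally, composing a game with quantile functions extends the theorem to any independent vote distributions, provided that $\Psi$ is computed for the same distributions.

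\section{A jury theorem for interval decisions}
\label{sec_jury}

In this section all games are binary. We set
\[
 \acc_t=\E_{-t}v,\qquad\rej_t=1-\E_tv,\qquad\bar\tau(v)=\int_0^1(\acc_t+\rej_t)\dd t .
\]
The first two numbers are the probabilities that acceptance and rejection, respectively, are already certain at time $t$. So $\Delta_t=\acc_t\cdot\rej_t$, and $\bar\tau(v)$ is the expected time left on the clock when the decision is settled.

There is a second reading. Suppose that each voter is informed with probability $t$. An informed voter casts $1$ for a good proposal and $0$ for a bad one, while the others vote uniformly at random. Then $\rej_t$ is the probability of rejecting a good proposal and $\acc_t$ that of accepting a bad one. For neutral games the two coincide. For simple games this is Condorcet's model, in which each vote is right with probability $(1+t)/2$.

\subsection{A characterization of vanishing power}

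\begin{theorem}\label{thm_jury}
\begin{enumerate}
\item[(1)] Along a sequence of binary interval simple games we have $\kappa\to0$ if and only if $\min\{\acc_t,\rej_t\}\to0$ for every $0<t\le1$.
\item[(2)] Every neutral binary interval simple game satisfies, for all $0<t\le1$,
\[
 \tfrac12\Psi_{\max}-t\le\rej_t\le3\,\Psi_{\max}^{t/256}
 \quad\text{and}\quad
 \tfrac14\Psi_{\max}\le\bar\tau\le\frac{1536}{\ln(1/\Psi_{\max})}.
\]
Hence, along a sequence of such games, the following are equivalent: $\Psi_{\max}\to0$; $\bar\tau\to0$; the probability of a wrong decision tends to zero for every $t>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm_main} gives $\min\{\acc_t,\rej_t\}\le\sqrt{\Delta_t}\le3\kappa^{t/256}$. Splitting the first integral in (\ref{eq_integral}) at $t$ gives
\[
 \Psi_i^-\le t+\acc_t\quad\text{and}\quad\Psi_i^+\le t+\rej_t .
\]
Thus $\kappa\le t+\min\{\acc_t,\rej_t\}$, which completes (1). For $\acc_t=\rej_t$ the same inequalities give both bounds on $\rej_t$, and integration gives the upper bound on $\bar\tau$.

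For $0\le t\le\frac12$ we have $\frac12\psi_i(t)\le\E_t[v(1_i,x_{-i})-v(x)]\le\rej_t$. Moreover, $\int_{1/2}^1\psi_i\le\rej_{1/2}\le2\int_0^{1/2}\rej_t\dd t$. So $\Psi_i^+\le4\int_0^1\rej_t\dd t$. Adding the symmetric bound for $\Psi_i^-$ gives $\Psi_i\le4\bar\tau$.
\end{proof}

For the equivalence in (2) it suffices that $\acc_t-\rej_t\to0$ for every $t$. So rare ties, which occur in games with abstention, may be broken in any monotone way. We also obtain a comparison of two power indices.

\begin{corollary}\label{cor_banzhaf}
Every neutral binary interval simple game satisfies $\Psi_{\max}\le6144/\ln(1/\beta_{\max})$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop_key} with $s=0$ gives (\ref{eq_m}) with $\beta_{\max}$ in place of $\kappa$. As above we conclude $\bar\tau\le1536/\ln(1/\beta_{\max})$. Now use $\Psi_{\max}\le4\bar\tau$.
\end{proof}

For neutral simple games this removes the factor $\ln\ln(1/\beta_{\max})$ from \cite[Theorem 1.3]{kl}. The appendix shows that the exponent in (\ref{eq_main}), the upper bound on $\bar\tau$, and Corollary~\ref{cor_banzhaf} are optimal up to constant factors.

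\subsection{Boundary dependence}

Suppose now that the votes on a good proposal are independent with an arbitrary distribution $\nu$. We determine when vanishing power guarantees its acceptance.

\begin{theorem}\label{thm_boundary}
Let $\nu$ be a distribution on $[0,1]$ with $\nu([0,\frac12])>0$. The following are equivalent.
\begin{enumerate}
\item[(1)] Along every sequence of neutral binary interval simple games with $\Psi_{\max}\to0$, the probability of acceptance under $\nu$ tends to one.
\item[(2)] There is a $t>0$ such that $\nu([0,z])\le(1-t)z$ for all $0<z<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (2) says that $\nu$ stochastically dominates $\lambda_t$. So it implies (1) by Theorem~\ref{thm_jury}.

If (2) fails, then for every integer $m\ge4$ there is a $z\in(0,1)$ with $\nu([0,z])>(1-\frac1m)z$. For large $n$ put $K=\lceil(1-\frac2m)zn\rceil$ and
\[
 h(x)=\min\big\{K,|\{i:x_i\ge1-z\}|\big\}-\min\big\{K,|\{i:x_i\le z\}|\big\}.
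\]
Let $v(x)=1$ if $h(x)>0$, or if $h(x)=0$ and $x_1>\frac12$, and let $v(x)=0$ otherwise. This is a neutral binary interval simple game.

Under $\lambda_{3/m}$, a vote is at least $1-z$ with probability at least $z$, and at most $z$ with probability $(1-\frac3m)z$. By the law of large numbers we have $\rej_{3/m}\le\frac1m$ for large $n$, so that $\Psi_{\max}\le\frac8m$ by Theorem~\ref{thm_jury}. Under $\nu$, the second minimum equals $K$ with probability at least $1-\frac1m$ for large $n$. In that case $h(x)\le0$, and the proposal is rejected if $x_1\le\frac12$. So the probability of rejection is at least $\nu([0,\frac12])-\frac1m$. Letting $m\to\infty$ contradicts (1).
\end{proof}

Condition (2) forces $\nu(\{1\})\ge t$. This gives the boundary dependence a precise meaning: vanishing $\Psi$ certifies that a committee follows a small share of fully convinced voters, and among signals that allow errors it certifies only those that are at least as favorable. On a finite scale this is a mild restriction, since every distribution that strictly dominates the uniform one at each of the $j-1$ cuts also dominates the image of some $\lambda_t$ with $t>0$. On the continuum it excludes all such signals with a density.

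\section{Indices without boundary dependence}
\label{sec_signals}

For signals with a density we replace the path $(\lambda_s)$ in (\ref{eq_integral}) by the signal distributions themselves.

\begin{definition}
A \emph{signal family} consists of positive densities $f_\theta$ on $(0,1)$, $\theta\in\mathbb R$, with distribution functions $F_\theta$. We require that $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$ and that, for all $0<z<1$,
\[
 \partial_\theta F_\theta(z)<0,\qquad\lim_{\theta\to-\infty}F_\theta(z)=1,\qquad\lim_{\theta\to\infty}F_\theta(z)=0 .
\]
A superscript $\theta$ refers to independent votes with density $f_\theta$. With $g_{i,\theta}(z)=\E^\theta v(z,x_{-i})$, where $z$ is the vote of $i$, the \emph{index of the family} is
\[
 \Phi_i(v)=\int_{\mathbb R}\varphi_i(\theta)\dd\theta,\quad\text{where }\varphi_i(\theta)=\int_0^1g_{i,\theta}(z)\,\partial_\theta f_\theta(z)\dd z .
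\]
\end{definition}

The product rule gives $\sum_i\varphi_i(\theta)=\frac{\mathrm d}{\mathrm d\theta}\E^\theta v$. Integration by parts and the monotonicity of $v$ give
\[
 \varphi_i(\theta)=\int_{(0,1)}(-\partial_\theta F_\theta)\dd g_{i,\theta}\quad\text{and}\quad\Inf_i^\theta(v)=\int_{(0,1)}F_\theta(1-F_\theta)\dd g_{i,\theta}.
\]
So $\Phi$ is nonnegative and anonymous, and it satisfies the null player property and, being linear, the transfer property. It sums to at most one, with equality if $v$ is continuous at $\mathbf 0$ and $\mathbf 1$. It does not change if $v$ is changed on a null set, such as the boundary of the cube.

Both integrands above are continuous in $(\theta,z)$ and vanish exactly for $z\in\{0,1\}$, and the measure $\mathrm dg_{i,\theta}$ has mass at most one. Hence, for every compact interval $I$ and every $\varepsilon>0$ there is a constant $C$, independent of the game, such that
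\begin{equation}\label{eq_compare}
 \Inf_i^\theta\le\varepsilon+C\varphi_i(\theta)\quad\text{and}\quad\varphi_i(\theta)\le\varepsilon+C\Inf_i^\theta\quad\text{for all }\theta\in I .
\end{equation}

The next lemma shows that very informative tails can be treated like atoms at the endpoints. Its last part uses the argument with independent copies of Bollob\'as and Thomason \cite{bt}.

\begin{lemma}\label{lemma_tails}
Let $F$ and $G$ be continuous, strictly increasing distribution functions on $[0,1]$ with $G<F$ on $(0,1)$. Assume that $G/F\to0$ at $0$ and $(1-F)/(1-G)\to0$ at $1$. For every integer $R\ge1$ there are $0<t\le\frac12$ and Markov kernels $w\mapsto\Zl(w)$ and $w\mapsto\Zu(w)$ on $[0,1]$ with the following properties.
\begin{enumerate}
\item[(1)] $\Zu(w)$ is stochastically nondecreasing in $w$.
\item[(2)] If $0<p\le t$ and $X$, $Y$ have distributions $\lambda_{-p}$, $\lambda_p$, then $\Zl(X)$ stochastically dominates $F$, and $G$ stochastically dominates $\Zu(Y)$.
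\item[(3)] If the kernels are applied independently to the coordinates of $w\in[0,1]^n$, then $\E\big(v(\Zl(w))-\E v(\Zu(w))\big)^+\le2/R$ for every monotone $v\colon[0,1]^n\to[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $0<a<b<1$ with $G\le F/(4R)$ on $[0,a]$ and $1-F\le(1-G)/(4R)$ on $[b,1]$. Put $H=(F+G)/2$ and
\[
 t=\tfrac12\min\Big\{H(a),\ 1-H(b),\ \min_{[a,b]}(F-G)\Big\}.
\]
Call $w$ \emph{low} if $w<H(a)$ and \emph{high} if $w>H(b)$. In these cases draw $Z$ from $H$ conditioned on $[0,a)$ and on $(b,1]$, respectively. Otherwise let $Z=H^{-1}(w)$. For high $w$ let $\Zl=Z$ with probability $1/R$ and $\Zl=b$ otherwise. For low $w$ let $\Zu=Z$ with probability $1/R$ and $\Zu=a$ otherwise. In all remaining cases $\Zl$ and $\Zu$ equal $Z$. Property (1) is clear.

For (2) we compute
\begin{align*}
 \Pb(\Zl(X)\le z)&\le\big(H(a)+t\big)H(z)/H(a)\le\tfrac32H(z)\le F(z)&&\text{for }z<a,\\
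 \Pb(\Zl(X)\le z)&\le H(z)+t\le F(z)&&\text{for }a\le z<b,\\
 \Pb(\Zl(X)>z)&=\frac{(1-p)(1-H(z))}R\ge\frac{1-G(z)}{4R}\ge1-F(z)&&\text{for }z\ge b.
\end{align*}
The statement on $\Zu(Y)$ follows by reflecting the scale.

For (3) fix $w$ and a level $h$, and let $A$ and $B$ be the sets of voters with low and high $w_i$, respectively. The variables
\[
 \alpha=\Pb\big(v(\Zl)>h\mid Z_A\big)\quad\text{and}\quad\gamma=\Pb\big(v(\Zu)\le h\mid Z_B\big)
\]
are independent. By the union bound, $Z_B$ stochastically dominates the coordinatewise maximum of $R$ independent copies of $\Zl_B$. Hence $\Pb(v(Z)\le h\mid Z_A)\le(1-\alpha)^R$. In the same way, $\Pb(v(Z)>h\mid Z_B)\le(1-\gamma)^R$. Bounding $\alpha\gamma$ by $\alpha$ if $v(Z)\le h$ and by $\gamma$ otherwise, we get
\[
 \Pb\big(v(\Zl)>h\big)\,\Pb\big(v(\Zu)\le h\big)=\E[\alpha\gamma]\le\E\big[\alpha(1-\alpha)^R+\gamma(1-\gamma)^R\big]\le2/R .
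\]
Integration over $h$ gives $\E(v(\Zl)-v(\Zu'))^+\le2/R$ for an independent copy $\Zu'$ of $\Zu$. Jensen's inequality yields (3).
\end{proof}

We say that a sequence of games obeys the \emph{law of large numbers} if $\int_I\Var^\theta(v)\dd\theta\to0$ for every bounded interval $I$. So the outcome is eventually determined by the state $\theta$ rather than by the noise in the votes. We call the sequence \emph{responsive} if $\liminf(\E^\theta v-\E^{-\theta}v)$, taken along the sequence, tends to one as $\theta\to\infty$.

\begin{theorem}\label{thm_signals}
For a signal family with index $\Phi$ the following are equivalent.
\begin{enumerate}
\item[(1)] Every sequence of interval simple games with $\max_i\Phi_i\to0$ obeys the law of large numbers.
\item[(2)] For all $\theta<\theta'$ we have
\[
 \lim_{z\to0}\frac{F_\theta(z)}{F_{\theta'}(z)}=\infty\quad\text{and}\quad\lim_{z\to1}\frac{1-F_{\theta'}(z)}{1-F_\theta(z)}=\infty .
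\]
\end{enumerate}
Conversely, for every signal family, a responsive sequence that obeys the law of large numbers satisfies $\max_i\Phi_i\to0$.
\end{theorem}
\begin{proof}
Assume (2). Fix $\theta$, $h>0$, and integers $R,m\ge1$. Apply Lemma~\ref{lemma_tails} to $F=F_\theta$ and $G=F_{\theta+h}$, and note that $t$ does not depend on $m$ or on the game $v$. The map $g(w)=\E v(\Zu(w))$ is monotone. Apply Lemma~\ref{lemma_decouple} to $g$ to obtain $p$, $J$, $X$, and $Y$.

Let $\theta'\in[\theta+h,\theta+2h]$. Since $F_{\theta'}$ stochastically dominates $\Zu(Y_i)$, we can use further independent randomness for each voter to obtain $Z_i^*\ge\Zu(Y_i)$ with distribution $F_{\theta'}$. The function $g^*(Y)=\E[v(Z^*)\mid Y]$ satisfies $g^*(Y)\ge g(Y)\ge g(X)$. For $V=g^*(Y[J])$, Jensen's inequality and (\ref{eq_resample}) give
\[
 \E\big(g(X)-V\big)^+\le\E\big(v(Z^*)-v(Z^*[J])\big)^+\le\sum_{i\in J}\Inf_i^{\theta'}(v).
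\]
Put $c=\E^{\theta+2h}v$, so that $c\ge\E^{\theta'}v=\E V$. By Lemma~\ref{lemma_tails}, Jensen's inequality, and Lemma~\ref{lemma_decouple},
\begin{align*}
 \E^\theta(v-c)^+&\le\E\big(v(\Zl(X))-c\big)^+\le\frac2R+\E\big(g(X)-\E V\big)^+\\
 &\le\frac2R+4m^{-t/64}+\sum_{i\in J}\Inf_i^{\theta'}(v).
\end{align*}
The set $J$ does not depend on $\theta'$. Averaging over $\theta'$ and using (\ref{eq_compare}) gives
\[
 \E^\theta\big(v-\E^{\theta+2h}v\big)^+\le\frac2R+4m^{-t/64}+m\Big(\varepsilon+\frac Ch\max_i\Phi_i\Big).
\]
We pass to the limit along the sequence and then let $\varepsilon\to0$, $m\to\infty$, and $R\to\infty$, in this order. This shows that the left-hand side tends to zero for all $\theta$ and $h$. Now
\[
 \Var^\theta(v)\le2\,\E^\theta\big(v-\E^\theta v\big)^+\le2\,\E^\theta\big(v-\E^{\theta+2h}v\big)^++2\big(\E^{\theta+2h}v-\E^\theta v\big).
\]
The integral of the first summand over $I$ tends to zero by dominated convergence. That of the second is at most $4h$, since $\E^\theta v\in[0,1]$ is nondecreasing in $\theta$. As $h$ was arbitrary, (1) follows.

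Assume that (2) fails, say at the upper end. Then there are $\theta<\theta'$, $c>0$, and a sequence $z\to1$ with $1-F_\theta(z)\ge cy$, where $y=1-F_{\theta'}(z)$. Take $n=\lceil1/y\rceil$ voters and accept if some vote exceeds $z$. By anonymity, $\Phi_i\le1/n\to0$. For all parameters in $[\theta,\theta']$ the probability of rejection lies between $e^{-1}-o(1)$ and $e^{-c}$. So (1) fails. The lower end is symmetric.

For the last statement let $I=[-a,a]$. Since $\Inf_i^\theta\le\sqrt{\Var^\theta(v)}$, (\ref{eq_compare}) gives
\[
 \Phi_i\le1-\big(\E^av-\E^{-a}v\big)+2a\varepsilon+C\int_I\sqrt{\Var^\theta(v)}\dd\theta .
\]
We pass to the limit along the sequence and then let $\varepsilon\to0$ and $a\to\infty$.
\end{proof}

As an example, let each vote be a common state $\theta$ plus individual noise, mapped to $(0,1)$ by an increasing diffeomorphism. Condition (2) holds for normally distributed noise. So in that model a responsive sequence of arbitrary interval simple games obeys the law of large numbers exactly if its largest $\Phi$-power vanishes. For logistic noise both ratios in (2) tend to $e^{\theta'-\theta}$, and even equal power for all voters is not sufficient.

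\section{Conclusion and open problems}
\label{sec_conclusion}

The index $\Psi$ was introduced by analogy with the roll call for simple games. We have shown that it also inherits Kalai's characterization of the jury theorem for neutral binary games, at the optimal rate and uniformly in the number of approval levels. Its boundary dependence reflects the kind of information that it certifies, namely that of fully convinced voters. Signals with densities have their own indices, and Theorem~\ref{thm_signals} says when vanishing power suffices for them. This suggests a way to choose among the many indices that the classical axioms allow: take the one that matches the information of the committee.

Several questions remain. We do not know the best constant in the exponent of Theorem~\ref{thm_main}. Theorem~\ref{thm_signals} gives no rate, and it would be interesting to express the optimal one through the growth of the tail ratios. Finally, all our proofs use independent votes. We leave open which statements survive for the indices with exchangeable votes in \cite[Proposition 5]{kmt}.

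\begin{thebibliography}{99}
\small
\bibitem{bks} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90 (1999), 5--43.
\bibitem{bl} M.~Ben-Or and N.~Linial. Collective coin flipping. In \emph{Randomness and Computation}, Academic Press, 1990, 91--115.
\bibitem{bt} B.~Bollob\'as and A.~Thomason. Threshold functions. \emph{Combinatorica} 7 (1987), 35--38.
\bibitem{bkkkl} J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson, and N.~Linial. The influence of variables in product spaces. \emph{Israel J. Math.} 77 (1992), 55--64.
\bibitem{bouyrie} R.~Bouyrie. On quantitative noise stability and influences for discrete and continuous models. \emph{Combin. Probab. Comput.} 27 (2018).
\bibitem{cg} E.~Chattopadhyay and M.~Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401, 2026.
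\bibitem{dos} A.~Di Tillio, M.~Ottaviani, and P.~N. S{\o}rensen. Information comparison of order statistics, with applications to auctions and voting. arXiv:2607.10435, 2026.
\bibitem{eww} R.~Eldan, A.~Wigderson, and P.~Wu. An optimal ``it ain't over till it's over'' theorem. arXiv:2208.03450, 2022.
\bibitem{freixas} J.~Freixas. The Shapley-Shubik power index for games with several levels of approval in the input and output. \emph{Decision Support Systems} 39 (2005), 185--195.
\bibitem{fz} J.~Freixas and W.~S. Zwicker. Weighted voting, abstention, and multiple levels of approval. \emph{Soc. Choice Welf.} 21 (2003), 399--431.
\bibitem{friedgut04} E.~Friedgut. Influences in product spaces: KKL and BKKKL revisited. \emph{Combin. Probab. Comput.} 13 (2004), 17--29.
\bibitem{friedgut26} E.~Friedgut. Small influential coalitions in $[0,1]^n$ via the junta theorem. arXiv:2610.03086, 2026.
\bibitem{kalai} G.~Kalai. Social indeterminacy. \emph{Econometrica} 72 (2004), 1565--1581.
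\bibitem{kl} G.~Kalai and N.~Lifshitz. On Shapley values and threshold intervals. arXiv:2502.05990, 2025.
\bibitem{km} G.~Kalai and E.~Mossel. Sharp thresholds for monotone non Boolean functions and social choice theory. arXiv:1011.3566, 2010.
\bibitem{kk} N.~Keller and G.~Kindler. Quantitative relation between noise sensitivity and influences. \emph{Combinatorica} 33 (2013), 45--71.
\bibitem{kms} N.~Keller, E.~Mossel, and A.~Sen. Geometric influences. \emph{Ann. Probab.} 40 (2012), 1135--1166.
\bibitem{kurz} S.~Kurz. Measuring voting power in convex policy spaces. \emph{Economies} 2 (2014), 45--77.
\bibitem{kmt} S.~Kurz, I.~Moyouwou, and H.~Touyem. An axiomatization of the Shapley-Shubik index for interval decisions. arXiv:1907.01323, 2019.
\bibitem{milgrom} P.~Milgrom. A convergence theorem for competitive bidding with differential information. \emph{Econometrica} 47 (1979), 679--688.
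\bibitem{moo} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171 (2010), 295--341.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{russo} L.~Russo. An approximate zero-one law. \emph{Z. Wahrsch. Verw. Gebiete} 61 (1982), 129--139.
\bibitem{ss} L.~S. Shapley and M.~Shubik. A method for evaluating the distribution of power in a committee system. \emph{Amer. Polit. Sci. Rev.} 48 (1954), 787--792.
\end{thebibliography}

\appendix

\section{Extremal examples}

The first three games are invariant under a transitive group of permutations of the voters, so that $\Psi_i=1/n$. The block constructions are based on the tribes of \cite{bl}, and the last game adapts an example from \cite{kl}. By $c_1,c_2,\dots$ we denote positive absolute constants.

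\subsubsection*{Only one outcome has to remain open}

Accept if some vote exceeds $1-1/n$. Then $\E_0v\to1-e^{-1}$, so that the decision is uncertain in advance. However, $\acc_t\to1-e^{-(1-t)}$ for every $t$. Hence the minimum in Theorem~\ref{thm_jury}(1) cannot be replaced by a maximum, even for such games.

\subsubsection*{The exponent in Theorem~\ref{thm_main}}

Let $0<t\le\frac12$ and $p_\pm=(1\pm t)/2$. Take $M=\lceil p_+^{-w}\rceil$ disjoint blocks of $w$ voters, and accept if all votes in some block exceed $\frac12$. Since $1\le Mp_+^w\le2$, $p_+^w\le\frac34$, and $p_-/p_+\ge e^{-3t}$, we have
\[
 \rej_t=(1-p_+^w)^M\ge e^{-4}\quad\text{and}\quad\acc_t=1-(1-p_-^w)^M\ge\tfrac12e^{-3tw}.
\]
Moreover, $\Psi_{\max}\le(3/4)^w\le e^{-w/4}$. So $\Delta_t\ge\frac12e^{-4}\,\Psi_{\max}^{12t}$, while $\Psi_{\max}\to0$ as $w\to\infty$. The same lower bound holds for the expected distance in Theorem~\ref{thm_main}, which is at least $\min\{\acc_t,\rej_t\}$ in a binary game.

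\subsubsection*{The logarithm in Theorem~\ref{thm_jury}}

Take $2^w$ blocks of $w$ voters, so that $n=w2^w$, and let $w$ be large. Let $A$ be the event that all votes in some block exceed $\frac12$, and $B$ the event that all votes in some block are below $\frac12$. Accept on $A\backslash B$ and reject on $B\backslash A$. Otherwise accept exactly if $D=\sum_{i=1}^n(x_i-\frac12)$ is positive. This game is monotone and neutral.

Under $\lambda_t$ with $0\le t\le1/w$, a given block causes $A$ with probability at most $e2^{-w}$ and causes $B$ with probability at least $2^{-w}/4$. The blocks are independent, so that $\rej_t\ge\Pb(B\backslash A)\ge c_1$. Hence $\bar\tau\ge c_1/w\ge c_2/\ln(1/\Psi_{\max})$.

\subsubsection*{The logarithm in Corollary~\ref{cor_banzhaf}}

Add a voter $0$ to the previous game. Accept if $D>n^{2/3}$ and $x_0>\frac12$, reject if $D<-n^{2/3}$ and $x_0<\frac12$, and decide as before otherwise. The game remains monotone and neutral.

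A voter can only change the outcome if the other members of the voter's block are all on one side of $\frac12$, if $|D|\le1$, or if $|D|\ge n^{2/3}-1$. Under $\lambda$ these events have probabilities $2^{2-w}$, $O(n^{-1/2})$, and $O(n^{-1/3})$. So $\beta_{\max}=O(n^{-1/3})$. Under $\lambda_t$ with $\frac1{2w}\le t\le\frac1w$, the mean of $D$ is at least $n/(4w)$, so that $D>n^{2/3}$ with probability $1-o(1)$. Thus $\psi_0(t)\ge c_1/2-o(1)$ for these $t$, and $\Psi_0\ge c_3/w\ge c_4/\ln(1/\beta_{\max})$.

\end{document}
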